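\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{Consistency of Subspace Clustering for Panel Data:\\ A Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Duan, Gao, Qu and Ng that subspace clustering of factor loadings is strongly consistent. The difficulty is that the fitted subspaces depend on the sample on which they are evaluated. For a monomial loss this dependence is harmless, because the subspaces factor out of the sample average, and polynomial approximation reduces the actual loss to that case. The proof needs no net, no equicontinuity estimate and no induction on the number of subspaces. Among the assumptions listed in the original theorem, it uses only the uniqueness of the optimal set of at most $k$ subspaces. The argument also covers estimated loadings.
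\end{abstract}

\noindent\emph{Key words and phrases:} Factor loadings; Method of moments; Panel data; Strong consistency; Subspace clustering.

\section{Introduction}

A panel follows many individuals over time, and these individuals usually differ in ways that are not recorded. In a model with interactive effects, the differences are described by individual loadings on a few common factors (Bai, 2009). Sorting the individuals into groups gives a more economical description. For example, Bonhomme and Manresa (2015) let the members of a group share a time profile, and Ando and Bai (2016) gave each group its own factors. Duan et al.\ (2019) grouped the individuals according to the subspace that lies closest to their loading vector. Their main clustering result (their Theorem~1) says that the optimal sample subspaces and the optimal value converge almost surely to their population counterparts.

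Several ways of proving such a result are known. Duan et al.\ (2019) follow Pollard (1981), who treated $K$-means by combining a uniform law of large numbers with a comparison between $k$ and $k-1$ clusters.\footnote{We rely on the description in their main text and have not seen their supplement.} Since the subspaces range over a compact set, a shorter route is the classical one of Jennrich (1969) and Sverdrup-Thygeson (1981); Qiu et al.\ (2026, Lemma~6.1) give a recent instance. One controls the oscillation of the loss in the parameter, obtains a uniform law from finite nets, and shows that the population criterion stays above its minimum by a positive margin away from the optimum. Wald (1949) used a one-sided covering argument to the same end. Ziezold (1977), Huckemann (2011) and Sch\"otz (2020) studied limit points of the minimizers, and the convergence of the subspaces can also be deduced from the general theorems of Sch\"otz, which rest on a strong law for epi-convergence. Closest to our approach are Thorpe et al.\ (2015), Evans and Jaffe (2020) and Jaffe (2022). They fix an outcome for which the empirical measures converge and then argue deterministically. In this way Jaffe (2022) removed several of Pollard's hypotheses for $K$-means.

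The work in these arguments lies in passing from a fixed parameter to one chosen from the data, which is done by comparing the losses at nearby parameters. In this paper, we separate the two variables instead. If the loss is a product $a(u)b(\theta)$ of a function of the observation and a function of the parameter, its sample average at $\theta_N$ is
\[
b(\theta_N)\cdot\frac1N\sum_{i=1}^N a(u_i),
\]
however $\theta_N$ was chosen. The clustering loss is a continuous function of a direction and $k$ projection matrices, so it is a uniform limit of polynomials, which are sums of such products. This observation has three consequences: (i) the theorem follows from the convergence of sample moments and one chain of inequalities, with no oscillation bound, covering or margin; (ii) the conditions of Duan et al.\ (2019) on integrability, on group sizes and on fewer than $k$ subspaces are not used; (iii) estimated loadings can be handled by checking their moments. The tools are classical and are credited in Remark~2. Our contribution is the resulting proof.

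Section~2 recalls the model, and Section~3 writes the clustering criterion in terms of projections. Section~4 states the results, Section~5 notes some extensions, and Section~6 concludes. Complete proofs follow in the Supplementary Materials at the end of the paper.

\section{Model Description}

The model of Duan et al.\ (2019) is
\[
y_{it}=x_{it}'\beta+f_{g_i,t}'\lambda_i+\varepsilon_{it},
\qquad i=1,\ldots,N,\quad t=1,\ldots,T.
\]
Here $x_{it}$ is a vector of regressors, $g_i\in\{1,\ldots,k\}$ is an unknown group label, $f_{j,t}\in\R^r$ holds the factors of group $j$, $\lambda_i\in\R^r$ is a loading vector and $\varepsilon_{it}$ is an error. Group $j$ is associated with a linear subspace of known dimension $d_j$, where $0<d_j<r$. The integers $k$ and $r$ are fixed.

Only the loadings enter the clustering theorem. As in Duan et al.\ (2019), $\lambda_1,\lambda_2,\ldots$ are independent with common law $P$, and they are treated as known, except in Section~4.2. We write $P_N$ for the empirical measure of the first $N$ loadings. The law $P$ need not be concentrated on a union of subspaces.

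\section{Subspace Clustering}

\subsection{Clustering criterion}

Put $u(\lambda)=\lambda/\|\lambda\|$ for $\lambda\neq0$ and $u(0)=0$, so that $u(\lambda)$ lies in the closed unit ball $\B$ of $\R^r$. If $\Pi_S$ is the orthogonal projection onto a subspace $S$, the angle between $\lambda$ and $S$ is
\[
\Delta(\lambda,S)=\arcsin\|u(\lambda)-\Pi_Su(\lambda)\|.
\]
In particular, the zero vector makes angle $0$ with every subspace. Let $\phi$ be continuous and nondecreasing on $[0,\pi/2]$, with $\phi(0)=0$.

A set $\cS$ is \emph{admissible} if it consists of at most $k$ subspaces of the prescribed dimensions, that is, $\cS=\{S_j:j\in J\}$ with $\emptyset\neq J\subseteq\{1,\ldots,k\}$ and $\dim S_j=d_j$. For a probability measure $Q$ on $\R^r$, let
\[
\Phi(\cS,Q)=\int\min_{S\in\cS}\phi(\Delta(\lambda,S))\,Q(d\lambda),
\qquad
m_k(Q)=\inf_{\cS\text{ admissible}}\Phi(\cS,Q).
\]
The procedure returns any admissible $\cS_N$ with $\Phi(\cS_N,P_N)=m_k(P_N)$.

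\subsection{Representation by projections}

Let $\Theta$ be the set of $k$-tuples $\theta=(\Pi_1,\ldots,\Pi_k)$ of real $r\times r$ matrices such that
\[
\Pi_j=\Pi_j'=\Pi_j^2,\qquad \tr\Pi_j\in\{0,d_j\},\qquad \sum_{j=1}^k\tr\Pi_j\geq1.
\]
These conditions are closed and force all entries into $[-1,1]$, so $\Theta$ is compact. Write $\cS(\theta)$ for the set of ranges of the nonzero $\Pi_j$. The sets $\cS(\theta)$ are exactly the admissible sets, and
\begin{equation}\label{loss}
\Phi(\cS(\theta),Q)=\int\ell(u(\lambda),\theta)\,Q(d\lambda),
\qquad
\ell(u,\theta)=\min_{1\leq j\leq k}\phi\bigl(\arcsin\|u-\Pi_ju\|\bigr).
\end{equation}
Zero matrices do not affect this minimum, because $\|u-\Pi u\|\leq\|u\|$ for every orthogonal projection $\Pi$. The function $\ell$ is continuous on $\B\times\Theta$, being a composition of continuous functions. In particular, $\cS_N$ exists.

\medskip\noindent
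\textbf{Remark 1:} Duan et al.\ (2019) also use the symbol $\Delta$ for the sine of the angle. That version is obtained by replacing $\phi$ with $\phi\circ\sin$. A different convention about the permitted lists of dimensions, such as requiring $J=\{1,\ldots,k\}$, only changes the finite set of permitted trace vectors. The proofs are unaffected.

\section{Asymptotic Properties}

\subsection{Consistency with known loadings}

We measure convergence as Duan et al.\ (2019) do, starting from the subspace distance of Wang et al.\ (2006).

\medskip\noindent
\textbf{Definition 1.} For subspaces $U$ and $V$, let
\[
D(U,V)=\sqrt{\max(\dim U,\dim V)-\tr(\Pi_U\Pi_V)}.
\]
In terms of orthonormal bases $(a_i)$ of $U$ and $(b_j)$ of $V$, the trace is $\sum_{i,j}(a_i'b_j)^2$.

\medskip\noindent
\textbf{Definition 2.} For nonempty finite sets of subspaces $\mathcal X$ and $\mathcal Y$, let
\[
D_H(\mathcal X,\mathcal Y)=\max\Bigl\{\max_{U\in\mathcal X}\min_{V\in\mathcal Y}D(U,V),\
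\max_{V\in\mathcal Y}\min_{U\in\mathcal X}D(U,V)\Bigr\}.
\]

\noindent
\textbf{Assumption U.} Exactly one admissible set $\bar\cS$ satisfies $\Phi(\bar\cS,P)=m_k(P)$.

\begin{theorem}
Under Assumption U, with probability one, every choice of the minimizers $\cS_N$ satisfies
\[
D_H(\cS_N,\bar\cS)\to0
\qquad\text{and}\qquad
\Phi(\cS_N,P_N)\to m_k(P).
\]
\end{theorem}

Section S1 contains the proof. Theorem~1 of Duan et al.\ (2019) draws the same two conclusions from Assumption U together with further hypotheses: $\int\phi(\|x\|)P(dx)<\infty$ and $m_j(P)>m_k(P)$ for $j<k$ (their Assumption~A), group proportions bounded away from $0$ and $1$ (their Assumption~B), and uniqueness of the optimum for each $j<k$. Their theorem is therefore contained in the one above.

\medskip\noindent
\textbf{Remark 2:} Besides the Bolzano--Weierstrass theorem, the proof quotes two facts. The first is that averages of bounded, independent and identically distributed real random variables converge almost surely to their mean. The second is the Weierstrass approximation theorem: a continuous real function on a compact subset of a Euclidean space is a uniform limit of polynomials (Rudin, 1976, Theorem~7.32).

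Checking convergence of averages on monomials and extending it by approximation is the method of moments, used in trigonometric form by Weyl (1916). Testing empirical measures on countably many functions goes back to Varadarajan (1958). We apply these ideas to the observation and the parameter together. The result, Eq.~\eqref{moving} below, is a form of Slutsky's lemma, and it takes the place of the uniform law in the classical proof. The final comparison along a subsequence is standard; see, for example, Sch\"otz (2020, Theorem~2.3).

\subsection{Consistency with estimated loadings}

In practice one clusters estimates $\hat\lambda_1,\ldots,\hat\lambda_N$, which may depend on $N$ and on the whole panel. Let $\hat P_N$ be their empirical measure, let $\hat\cS_N$ be a measurable choice of admissible minimizer of $\Phi(\cdot,\hat P_N)$, and put
\[
e_N=\frac1N\sum_{i=1}^N\min\{1,\|\hat\lambda_i-\lambda_i\|\}.
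\]
Duan et al.\ (2019) work with $\max_i\|\hat\lambda_i-\lambda_i\|=o_p(1)$, which implies $e_N=o_p(1)$.

\begin{theorem}
Suppose that Assumption U holds and $P(\{0\})=0$. If $e_N\to0$ almost surely (respectively, in probability), then
\[
D_H(\hat\cS_N,\bar\cS)\to0
\qquad\text{and}\qquad
\Phi(\hat\cS_N,\hat P_N)\to m_k(P)
\]
almost surely (respectively, in probability).
\end{theorem}

Section S2 contains the proof.

\medskip\noindent
\textbf{Remark 3:} Theorem~2 can fail if $P(\{0\})>0$. Take $r=2$, $k=d_1=1$ and $\phi=\sin^2$, and let $P$ put mass $2/3$ at $0$ and mass $1/3$ at $(1,0)'$. The unique optimal line is the horizontal axis. Estimate the zero loadings by $(0,1/N)'$ and the others exactly. Every error is at most $1/N$, yet almost surely the fitted line is eventually the vertical axis.

\section{Possible Extensions}

The proof of Theorem~1 allows three changes. First, it is enough that $\Phi(\cS_N,P_N)\leq m_k(P_N)+o(1)$, since this leaves Eq.~\eqref{chain} intact. Second, independence enters only through the moment limits in Eq.~\eqref{moments}, so by the ergodic theorem the loadings may be stationary and ergodic. Third, Assumption~U may be dropped at the cost of a weaker first conclusion. A population minimizer always exists, because Eq.~\eqref{loss} is continuous in $\theta$ by bounded convergence. Using any minimizer as $\bar\cS$ in Eq.~\eqref{chain} shows that, almost surely, $\Phi(\cS_N,P_N)\to m_k(P)$ and the $D_H$-distance from $\cS_N$ to the family of population minimizers tends to zero.

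\section{Concluding Remarks}

The angular loss sees a loading only through its direction and a subspace only through its projection matrix. Both range over compact sets, so the consistency of the clustering reduces to the convergence of sample moments. Like the original theorem, our results concern minimizers of the clustering criterion and do not assert that an iterative algorithm finds them. Theorems 2--5 of Duan et al.\ (2019), on the regression and factor estimators, the group labels and model selection, rest on further assumptions about the panel and are not treated here.

\section*{Supplementary Materials}

\subsection*{S1. Proof of Theorem 1}

Write $u_i=u(\lambda_i)$, and let $\E$ denote expectation over $u=u(\lambda)$ with $\lambda\sim P$. There are countably many monomials $a$ on $\R^r$, and each is bounded on $\B$. By the strong law, with probability one,
\begin{equation}\label{moments}
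\frac1N\sum_{i=1}^Na(u_i)\to\E\,a(u)\qquad\text{for every monomial }a.
\end{equation}
Fix such an outcome. The rest of the proof is deterministic.

If $\eta_N\to\eta$ in $\Theta$ along some subsequence, then along that subsequence
\begin{equation}\label{moving}
\frac1N\sum_{i=1}^Nh(u_i,\eta_N)\to\E\,h(u,\eta)
\qquad\text{for every continuous }h:\B\times\Theta\to\R.
\end{equation}
Indeed, for a monomial $h(u,\theta)=a(u)b(\theta)$ the left side is $b(\eta_N)\,N^{-1}\sum_ia(u_i)$, and Eq.~\eqref{moments} applies. Polynomials follow by linearity. A general $h$ is uniformly within any given $\epsilon>0$ of a polynomial, and replacing $h$ by that polynomial changes each side by at most $\epsilon$.

Now write $\cS_N=\cS(\theta_N)$ and $\bar\cS=\cS(\bar\theta)$. Since $\Theta$ is compact, every subsequence has a further subsequence along which $\theta_N=(\Pi_{N,j})_j$ converges to some $\theta=(\Pi_j)_j\in\Theta$. Along it, apply Eq.~\eqref{moving} with $h=\ell$, both to $\theta_N$ and to the constant sequence $\bar\theta$. By Eq.~\eqref{loss} and the optimality of $\cS_N$,
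\begin{equation}\label{chain}
m_k(P)\leq\Phi(\cS(\theta),P)=\lim\Phi(\cS_N,P_N)\leq\lim\Phi(\bar\cS,P_N)=m_k(P).
\end{equation}
Hence $\Phi(\cS_N,P_N)\to m_k(P)$, and $\cS(\theta)=\bar\cS$ by Assumption~U. Traces of projections are integers, so eventually $\tr\Pi_{N,j}=\tr\Pi_j$ for all $j$. The nonzero matrices then occupy the same positions in $\theta_N$ and $\theta$, and Definitions 1 and 2 give
\[
D_H(\cS_N,\bar\cS)^2\leq\max_j\bigl\{\tr\Pi_j-\tr(\Pi_{N,j}\Pi_j)\bigr\}\to0,
\]
because $\Pi_j^2=\Pi_j$. Every subsequence thus has a further subsequence along which both conclusions hold, so they hold along the whole sequence. \qed

\subsection*{S2. Proof of Theorem 2}

Put $\hat u_i=u(\hat\lambda_i)$. The identity
\[
\|\lambda_i\|(\hat u_i-u_i)=(\|\lambda_i\|-\|\hat\lambda_i\|)\hat u_i+(\hat\lambda_i-\lambda_i)
\]
gives $\|\lambda_i\|\,\|\hat u_i-u_i\|\leq2\|\hat\lambda_i-\lambda_i\|$. Also $\|\hat u_i-u_i\|\leq2$. For every integer $M\geq1$, it follows that
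\[
\frac1N\sum_{i=1}^N\|\hat u_i-u_i\|\leq2P_N(\|\lambda\|<1/M)+2Me_N.
\]
Work on the event of probability one on which Eq.~\eqref{moments} holds and $P_N(\|\lambda\|<1/M)\to P(\|\lambda\|<1/M)$ for all $M$. Consider any subsequence along which $e_N\to0$. Letting $N\to\infty$ and then $M\to\infty$ shows that the left side tends to zero, since $P(\{0\})=0$. Monomials are Lipschitz on $\B$, so Eq.~\eqref{moments} holds along this subsequence with $\hat u_i$ in place of $u_i$. Section S1 used no other property of the data, and therefore both conclusions hold along the subsequence.

This proves the almost sure statement. If $e_N\to0$ in probability, every subsequence has a further subsequence along which $e_N\to0$ almost surely. Both conclusions hold almost surely along the latter, which proves convergence in probability. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
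\setlength{\parskip}{4pt}

Ando, T. and Bai, J. (2016). Panel data models with grouped factor structure under unknown group membership. \emph{Journal of Applied Econometrics}, 31, 163--191.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica}, 77, 1229--1279.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica}, 83, 1147--1184.

Duan, J., Gao, W., Qu, H. and Ng, H. K. T. (2019). Subspace clustering for panel data with interactive effects. arXiv:1909.09928.

Evans, S. N. and Jaffe, A. Q. (2020). Limit theorems for Fr\'echet mean sets. arXiv:2012.12859.

Huckemann, S. F. (2011). Intrinsic inference on the mean geodesic of planar shapes and tree discrimination by leaf growth. \emph{Annals of Statistics}, 39, 1098--1124.

Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive $k$-means clustering. arXiv:2202.13423.

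Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics}, 40, 633--643.

Pollard, D. (1981). Strong consistency of $K$-means clustering. \emph{Annals of Statistics}, 9, 135--140.

Qiu, R., Yao, Y. and Yu, Z. (2026). Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds. arXiv:2611.15177.

Rudin, W. (1976). \emph{Principles of Mathematical Analysis}, 3rd ed. McGraw-Hill, New York.

Sch\"otz, C. (2020). Strong laws of large numbers for generalizations of Fr\'echet mean sets. arXiv:2012.12762.

Sverdrup-Thygeson, H. (1981). Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. \emph{Annals of Statistics}, 9, 141--145.

Thorpe, M., Theil, F., Johansen, A. M. and Cade, N. (2015). Convergence of the $k$-means minimization problem using $\Gamma$-convergence. arXiv:1501.01320.

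Varadarajan, V. S. (1958). On the convergence of sample probability distributions. \emph{Sankhy\=a}, 19, 23--26.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20, 595--601.

Wang, L., Wang, X. and Feng, J. (2006). Subspace distance analysis with application to adaptive Bayesian algorithm for face recognition. \emph{Pattern Recognition}, 39, 456--464.

Weyl, H. (1916). \"Uber die Gleichverteilung von Zahlen mod.\ Eins. \emph{Mathematische Annalen}, 77, 313--352.

Ziezold, H. (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In \emph{Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, Vol.~A, 591--602.

\endgroup
\end{document}
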